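# A SHORT PROOF OF CHENG'S NECESSARY CONDITIONS FOR UNIFORM CONVERGENCE OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider kernel density estimates built from an i.i.d. sample from a distribution $F$ on $R^p$, with an integrable kernel $K$ of integral one and nonrandom bandwidths $h_n\to0$. Suppose that they converge uniformly, with probability one, to a nonrandom function $g$. We give a short proof that $g$ is then a uniformly continuous density of $F$, that $K$ is bounded, and that $nh_n^p\to\infty$. The proof shifts the whole sample to obtain the continuity, and replaces one observation to obtain the last two conditions. It yields both theorems of Cheng Ping (1984), with no restriction on the sign of $K$.

---

Take independent observations $X_1,X_2,\dots$ from an arbitrary distribution $F$ on $R^p$, an integrable function $K:R^p\to R$, and positive numbers $h_n\to0$. The kernel estimate is

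$$\hat f_n(x)=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1}$$

We ask what must be true of $F$, $K$ and $h_n$ if, for some nonrandom measurable $g:R^p\to R$,

$$\lim_{n\to\infty}\ \sup_x|\hat f_n(x)-g(x)|=0\qquad\text{a.s.}\tag{2}$$

For $p=1$, Schuster [1] showed that $g$ must be a uniformly continuous density of $F$, under several restrictions on the kernel and the bandwidths (see also [2]). As reported in [3], Chen Xiru reduced these restrictions to two: $K$ is a density of bounded variation, and $nh_n^2\to\infty$. Cheng [3] obtained the conclusion in every dimension when $K$ is bounded, $\int K=1$ and $nh_n^p\to\infty$, and showed that these three conditions are also necessary when $K\ge0$. For kernels that are probability densities, Devroye [4] had proved that $nh_n^p\to\infty$ is necessary for $L_1$ consistency. We prove Cheng's theorems in the following stronger form.

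**Theorem 1.** *Let $K$ be integrable with $\int K=1$, and let $h_n\to0$. If (2) holds, then $g$ is a uniformly continuous density of $F$.*

**Theorem 2.** *Let $K$ be integrable, let $h_n\to0$, and assume (2). Then $g$ is a uniformly continuous density of $F$ if and only if $K$ is bounded, $\int K=1$ and $nh_n^p\to\infty$.*

Theorem 1 omits Cheng's hypotheses that $K$ is bounded and $nh_n^p\to\infty$. Theorem 2 omits his hypothesis $K\ge0$, so it also covers the extension to kernels bounded below that he announces without proof. His second theorem is worded as a criterion for (2) to imply the conclusion, and his proof of necessity assumes that (2) does hold. We have written this assumption into the statement, since otherwise the implication could be vacuously true.

The proof in [3] uses a fourth moment bound, a variance bound along a subsequence, and the continuity of convolutions. For necessity it uses the Gnedenko–Kolmogorov criterion for the weak law of large numbers, with a separation into cases. None of these is needed here. Besides basic integration theory, we use the strong law for bounded variables and the continuity of translation: if $q\in L_1(R^m)$, then $\|q(\cdot+s)-q\|_1\to0$ as $s\to0$ [5, Proposition 8.5].

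There are three lemmas. The first is a test-function version of Lemmas 1 and 2 of [3]. The second applies Le Cam's two-point argument [6] to a sample and its translate, much as in the usual proof of Steinhaus's theorem on difference sets [7]. Its opening step, with an arbitrary sequence of points, also occurs in [3]. The third replaces one observation by an independent copy, a device familiar from the Efron–Stein inequality [8]. These devices are classical, but I have not found the arguments of Lemmas 2 and 3 used for this problem.

Throughout, $K$ is integrable and $h=h_n\to0$. The probability space is taken to be complete, and the supremum in (2) is not assumed measurable.

**Lemma 1.** *Put $c=\int K$. If (2) holds, then $g(x)\,dx=c\,dF(x)$.*

*Proof.* Let $\varphi$ be continuous with compact support. Substituting $x=X_i+hz$ in the $i$-th term of (1) gives

$$\Big|\int\varphi\hat f_n\,dx-\frac cn\sum_{i=1}^n\varphi(X_i)\Big|\le\int|K(z)|\,\sup_y|\varphi(y+hz)-\varphi(y)|\,dz.\tag{3}$$

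The right side tends to $0$ by dominated convergence, because $\varphi$ is bounded and uniformly continuous. By the strong law, $\int\varphi\hat f_n\,dx\to c\int\varphi\,dF$ a.s.

Each $\hat f_n$ is integrable, so (2) shows that $g$ is locally integrable and that $\int\varphi\hat f_n\,dx\to\int\varphi g\,dx$ a.s. Thus $\int\varphi g\,dx=c\int\varphi\,dF$ for every such $\varphi$, which is the assertion. ∎

**Lemma 2.** *If $F$ has a density and (2) holds, then $g$ is uniformly continuous.*

*Proof.* For every nonrandom sequence $x_n$, (2) gives $\hat f_n(x_n)-g(x_n)\to0$ in probability. Hence, for each $\varepsilon>0$,

$$\sup_xP\big(|\hat f_n(x)-g(x)|>\varepsilon\big)\to0.\tag{4}$$

Fix $\varepsilon$, and fix one $n$ for which this supremum is less than $1/3$.

The vector $(X_1,\dots,X_n)$ has a density on $R^{np}$, and the density of $(X_1-t,\dots,X_n-t)$ is a translate of it. Choose $\delta>0$ so that these two densities are within $1/3$ in $L_1$ whenever $|t|<\delta$. The estimate at $x$ computed from the shifted sample is exactly $\hat f_n(x+t)$. Therefore, for all $x$ and all $|t|<\delta$,

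$$P\big(|\hat f_n(x+t)-g(x)|>\varepsilon\big)\le P\big(|\hat f_n(x)-g(x)|>\varepsilon\big)+\tfrac13<\tfrac23 .$$

By the choice of $n$, we also have $P(|\hat f_n(x+t)-g(x+t)|>\varepsilon)<1/3$. So with positive probability $\hat f_n(x+t)$ lies within $\varepsilon$ of both $g(x)$ and $g(x+t)$. It follows that $|g(x+t)-g(x)|\le2\varepsilon$ for all $x$ and all $|t|<\delta$. ∎

**Lemma 3.** *If $F$ has a density bounded by $G<\infty$ and (2) holds, then*

$$\frac{\sup_z|K(z)|}{nh_n^p}\to0.\tag{5}$$

*Proof.* Take any nonrandom sequence $z_n$ and put $\xi_n=X_1+hz_n$. Let $\tilde f_n$ be the estimate (1) with $X_1$ replaced by $X_{n+1}$. The sums defining $\hat f_n$ and $\tilde f_n$ differ in only one term, so

$$\frac{K(z_n)}{nh^p}=\big[\hat f_n(\xi_n)-g(\xi_n)\big]-\big[\tilde f_n(\xi_n)-g(\xi_n)\big]+\frac1{nh^p}K\Big(\frac{\xi_n-X_{n+1}}h\Big).\tag{6}$$

The first bracket tends to $0$ a.s. by (2). Since $\xi_n$ is independent of $X_2,\dots,X_{n+1}$, we may condition on it in the other two terms. The second bracket then tends to $0$ in probability by (4), and the last term has mean absolute value at most $Gn^{-1}\int|K|$.

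Thus the left side of (6) tends to $0$ in probability. Being nonrandom, it tends to $0$. As the sequence $z_n$ was arbitrary, (5) follows. ∎

**Proof of Theorem 1.** Lemma 1 with $c=1$ shows that $g$ is a density of $F$, and Lemma 2 shows that it is uniformly continuous. ∎

**Proof of Theorem 2.** Sufficiency is contained in Theorem 1. Conversely, let $g$ be a uniformly continuous density of $F$. Lemma 1 gives $dF=c\,dF$, so $\int K=1$.

Choose $\delta>0$ so that $g(x+t)\ge g(x)-1$ for all $x$ and all $t\in[0,\delta]^p$. Integration in $t$ gives $g(x)\le1+\delta^{-p}$, so Lemma 3 applies. By (5), $\sup|K|$ is finite. It is positive because $\int K=1$, so (5) also gives $nh_n^p\to\infty$. ∎

**Note.** The proof of Lemma 2 uses the form (1) only through the fact that translating the data translates the estimate. The lemma therefore holds for every translation-equivariant estimate whose value at each point is a measurable function of the sample.

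## References

[1] Schuster, E. F., Estimation of a probability density function and its derivatives, *Ann. Math. Statist.*, **40** (1969), 1187–1195.

[2] Schuster, E. F., Note on the uniform convergence of density estimates, *Ann. Math. Statist.*, **41** (1970), 1347–1348.

[3] Cheng Ping, On the problem of necessary conditions ensuring uniform convergence of kernel density estimates, *Chin. Ann. of Math.*, **5B** (1984), no. 3.

[4] Devroye, L., The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, *Ann. Statist.*, **11** (1983), 896–904.

[5] Folland, G. B., *Real Analysis*, 2nd ed., Wiley, 1999.

[6] Le Cam, L., Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1** (1973), 38–53.

[7] Steinhaus, H., Sur les distances des points dans les ensembles de mesure positive, *Fund. Math.*, **1** (1920), 93–104.

[8] Steele, J. M., An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.*, **14** (1986), 753–758.
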